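\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\slof}{\overline{|\nabla f|}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Descent Curves of Generic Semi-algebraic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard existence theorems for descent curves of nonsmooth functions deliver only near-steepest descent. Drusvyatskiy, Ioffe, and Lewis conjectured that their construction, which projects onto equally spaced sublevel sets, yields true steepest descent for semi-algebraic functions. We show that the conjecture fails in the plane, but holds generically in a much stronger form. If a generic quadratic is added to a lower-semicontinuous semi-algebraic function on $\R^n$, then every near-steepest descent curve, from every starting point, is a steepest descent curve. Outside a closed countable set of times, the curve either rests or moves smoothly along an identifiable manifold. Generic linear perturbations suffice for all such functions exactly when $n\le 3$.
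\end{abstract}

\section{Introduction}

A smooth function decreases fastest along its gradient curves. How much of this picture survives without smoothness? The natural yardstick for a function $f$ on $\R^n$ is the \emph{slope}
\[
|\nabla f|(x):=\limsup_{y\to x,\ y\neq x}\frac{(f(x)-f(y))^+}{\|x-y\|}.
\]
A $1$-Lipschitz curve along which $f$ falls at this rate for almost all times is a \emph{steepest descent curve}. The property can be lost in a limit, so the standard existence theorems \cite{AGS,DIL} replace the slope by its lower-semicontinuous envelope. They produce \emph{near-steepest descent curves}. The difference is visible for $f(x,y)=-x+\min\{y,0\}$, an example from \cite{DIL}. The $x$-axis is a near-steepest descent curve, although it runs along the edge of a steeper hillside and never turns down it.

Drusvyatskiy, Ioffe, and Lewis \cite{DIL} obtain near-steepest descent curves by projecting repeatedly onto equally spaced sublevel sets and letting the spacing tend to zero. In the example their construction does turn down the hillside. They conjectured that it gives true steepest descent for every semi-algebraic function \cite[Remark 3.8]{DIL}. Behind the conjecture lies a question about the relaxed theory as a whole: are curves like the $x$-axis accidents, or do they persist when the function is perturbed?

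The two notions of descent agree for subdifferentially regular functions \cite{DIL}. Daniilidis and Salas \cite{DS} obtain steepest descent curves from almost every point for regularized quasiconvex functions. For general semi-algebraic functions, the closest earlier results concern critical points. Subdifferential graphs have dimension $n$ \cite{DLsmall}, and after a generic linear perturbation there are finitely many critical points, each lying on an identifiable manifold and satisfying strict complementarity \cite{DILgen}. Lewis and Tian \cite{LT} study how subgradient curves approaching a critical point identify such a manifold. The recent non-oscillation theorems of Ding \cite{Ding} and of Do, Jentzen, and Kuckuck \cite{DJK} say that a gradient trajectory enters and leaves a tame set finitely often. They do not say in which sets it can remain, and that is the issue here.

We first show that the conjecture is false. For the locally Lipschitz semi-algebraic function
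\begin{equation}\label{eq:plane}
f(x,y)=\tfrac12x^2+y^2+\min\{0,(1-x)^3(y-x^2)\},
\end{equation}
the construction started at $(1,1)$ initially follows the parabola $y=x^2$, along which the descent is not steepest (Example~\ref{ex:plane}).

Our main result is that such behavior is nongeneric, whichever construction is used (Theorem~\ref{thm:main}). Let $f$ be lower-semicontinuous and semi-algebraic, or definable in any o-minimal structure, and let $q$ be a generic quadratic. Then the domain of $f+q$ splits into finitely many critical points and finitely many manifolds of two kinds. A near-steepest descent curve leaves a manifold of the first kind immediately. On a manifold of the second kind it has no choice but to follow the Riemannian gradient, and there the slope equals its lower-semicontinuous envelope. It follows that \emph{every} near-steepest descent curve of $f+q$ is a steepest descent curve, and is smooth outside a closed countable set of times. One perturbation serves all starting points. For locally Lipschitz $f$, the conjecture therefore holds for $f+q$, and the projections identify the manifolds along the path (Corollary~\ref{cor:conj}). In regularized least squares with at least as many observations as unknowns, generic data already supply the quadratic (Corollary~\ref{cor:ls}).

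In view of \cite{DILgen}, one would expect a linear perturbation to suffice. It does when $n\le3$. In each dimension $n\geq4$, however, there is a minimum of two polynomials for which the conjecture fails, from a suitable starting point, after almost every linear perturbation (Theorem~\ref{thm:four}). The cause is that one hypersurface can contain a gradient curve of every tilt of a function. This resembles the compression of curved Kakeya sets \cite{Bourgain,Wisewell}.

The main tool is a Sard-type theorem for trajectories (Theorem~\ref{thm:quad}): after a generic quadratic perturbation, no trajectory can stay in a given definable subset of phase space of dimension less than $n$. Counting conditions on jets is a familiar way to exclude special trajectories; see \cite{BS} for a use in optimal control that also leads to countable sets of exceptional times. In such arguments the perturbation can prescribe jets of any order. Here it has degree two and a symmetric Hessian, so we cannot differentiate indefinitely. We stop when the derivatives of the trajectory first become tangentially dependent, and the dependence supplies the missing conditions.

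Section~\ref{sec:prelim} collects the background. Section~\ref{sec:fail} contains the counterexamples. Section~\ref{sec:sard} proves the Sard-type theorems, and Section~\ref{sec:generic} applies them to descent curves.

\section{Preliminaries: Slopes, subgradients, and strata}\label{sec:prelim}

Throughout, $f\colon\R^n\to\R\cup\{+\infty\}$ is lower-semicontinuous (lsc), and $\dom f$ is the set where it is finite. We write $y\to_f x$ when $(y,f(y))\to(x,f(x))$. The set of points of $C$ nearest to $x$ is $P_C(x)$. We follow the terminology of \cite{DIL}.

\subsection{Slope and steepest descent}

The \emph{limiting slope} at $x\in\dom f$ is $\slof(x):=\liminf_{y\to_f x}|\nabla f|(y)$. A point where it vanishes is \emph{lower-critical}.

\begin{definition}[Descent curves]
Let $\gamma\colon[a,b]\to\dom f$ be $1$-Lipschitz, with $f\circ\gamma$ nonincreasing. It is a \emph{steepest descent curve} if $|(f\circ\gamma)'|\ge|\nabla f|\circ\gamma$ almost everywhere. It is a \emph{near-steepest descent curve} if $|(f\circ\gamma)'|\ge\slof\circ\gamma$ almost everywhere.
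\end{definition}

The \emph{Fr\'echet subdifferential} $\hat\partial f(x)$ consists of the vectors $\xi$ with
\[
f(y)\ge f(x)+\ip{\xi}{y-x}+o(\|y-x\|).
\]
The \emph{limiting subdifferential} $\partial f(x)$ consists of the limits of vectors $\xi_i\in\hat\partial f(y_i)$ with $y_i\to_f x$. It also contains the limits of vectors $\xi_i\in\partial f(y_i)$ with $y_i\to_f x$; we call this property \emph{closedness}. Adding a ${\bf C}^1$ function to $f$ translates both subdifferentials by its gradient \cite{RW}. By \cite[Proposition 4.6]{DIL},
\begin{equation}\label{eq:slope}
|\nabla f|(x)\le d(0,\hat\partial f(x))\qquad\text{and}\qquad \slof(x)=d(0,\partial f(x)).
\end{equation}

Here is the construction to which the conjecture refers. Fix a point $\bar x$ and a number $\eta>0$. For each positive integer $k$, put $h=\eta/k$ and choose
\begin{equation}\label{eq:scheme}
x_0=\bar x,\qquad x_i\in P_{[f\le f(\bar x)-ih]}(x_{i-1})\quad(i=1,\dots,k).
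\end{equation}
Let $u_k\colon[0,\eta]\to\R^n$ be the polygonal curve with vertices $u_k(ih)=x_i$. The proof of \cite[Theorem 3.4]{DIL} gives the following.

\begin{theorem}[Projection curves]\label{thm:DIL}
Suppose that $f\colon\R^n\to\R$ is locally Lipschitz, that $\bar x$ is not lower-critical, and that $\eta$ is sufficiently small. Then $(u_k)$ has a uniformly convergent subsequence. The limit of any such subsequence is Lipschitz, and its arclength parametrization is a near-steepest descent curve.
\end{theorem}

We call these limits \emph{projection curves}. We will also need the following description of one step, which combines \cite[Lemma 2.5 and Proposition 4.5]{DIL}.

\begin{lemma}[One projection]\label{lem:step}
Let $f\colon\R^n\to\R$ be locally Lipschitz, with $|\nabla f|\ge r>0$ on the closed ball of radius $K$ about $x$. Let $0<h<Kr$ and $y\in P_{[f\le f(x)-h]}(x)$. Then $\|x-y\|\le h/r$, and $x-y$ is a positive multiple of a vector in $\partial f(y)$.
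\end{lemma}

\subsection{Definable functions}

Fix an o-minimal structure on the real field \cite{DM}. The reader may take ``definable'' to mean ``semi-algebraic''. Fix also an integer $p\ge n+2$. \emph{Smooth} will mean ${\bf C}^p$, and manifolds are embedded.

We use the following facts from \cite[Section 4]{DM}. A definable set can be partitioned into finitely many smooth cells, on each of which a given definable function is smooth. A nonempty definable set $Z$ satisfies $\dim(\cl Z\setminus Z)<\dim Z$. The relative boundary of a definable subset of a definable manifold has smaller dimension than the manifold. Finally, if $\pi$ is a definable map on $Z$, then $\dim\pi(Z)\le\dim Z$ and
\begin{equation}\label{eq:fiber}
\dim\{y:\pi^{-1}(y)\text{ is infinite}\}\le\dim Z-1.
\end{equation}
A property holds for a \emph{generic} element of a Euclidean space if it holds outside a definable set of smaller dimension. It then holds on an open dense set of full measure.

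If $f$ is smooth on a manifold $S$, we write $\nabla_Sf(x)$ for the Riemannian gradient of the restriction. The tangent and normal spaces are $T_S(x)$ and $N_S(x)$. By a \emph{stratification of $f$} we mean a finite partition of $\dom f$ into definable smooth manifolds $S$, called \emph{strata}, such that $f$ is smooth on each and
\begin{equation}\label{eq:proj}
\partial f(x)\subset\nabla_Sf(x)+N_S(x)\qquad\text{for all }x\in S.
\end{equation}
We impose no frontier condition. Inclusion \eqref{eq:proj} passes from $S$ to its submanifolds, and survives the addition of a polynomial to $f$. The next result is due to Bolte, Daniilidis, Lewis, and Shiota \cite{BDLS}.

\begin{theorem}[Projection formula]\label{thm:strat}
Every lsc definable function has a stratification.
\end{theorem}

A stratification determines the velocity of a descent curve. For functions that are locally Lipschitz on their domains, this is the idea behind the chain rule in \cite{DIL}.

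\begin{lemma}[Velocity of a descent curve]\label{lem:velocity}
Fix a stratification of $f$ and a near-steepest descent curve $\gamma$. Put $\xi(t)=\nabla_Sf(\gamma(t))$, where $S$ is the stratum containing $\gamma(t)$. Then for almost every $t$,
\[
\xi(t)\in\partial f(\gamma(t)),\qquad (f\circ\gamma)'(t)=-\|\xi(t)\|,\qquad \|\xi(t)\|\,\dot\gamma(t)=-\xi(t).
\]
\end{lemma}

\begin{proof}
For almost every $t$, both $\gamma$ and $f\circ\gamma$ are differentiable at $t$, and $t$ is not isolated in the set $\gamma^{-1}(S)$ that contains it. Difference quotients along that set give $\dot\gamma(t)\in T_S(\gamma(t))$ and $(f\circ\gamma)'(t)=\ip{\xi(t)}{\dot\gamma(t)}$. By \eqref{eq:slope} and \eqref{eq:proj},
\[
\|\xi(t)\|\ge-\ip{\xi(t)}{\dot\gamma(t)}\ge d\big(0,\partial f(\gamma(t))\big)\ge\|\xi(t)\|
\]
almost everywhere. Equality holds throughout. The claims follow, since $\partial f(\gamma(t))$ is closed and $\xi(t)$ is the unique shortest vector in $\xi(t)+N_S(\gamma(t))$.
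\end{proof}

\section{Failure of steepest descent}\label{sec:fail}

For a smooth function, \eqref{eq:scheme} is an implicit Euler method, and its iterates drift toward the inside of a bending trajectory. If the function falls away more steeply on the outside, they may never detect it.

\begin{lemma}[Missing a ridge]\label{lem:miss}
Let $g,w,\ell$ be polynomials on $\R^n$. Let $\gamma$ solve $\dot\gamma=-\nabla g(\gamma)$, with $\gamma(0)=\bar x$. Suppose that
\[
w\circ\gamma\equiv0,\qquad \ip{\nabla w(\bar x)}{\ddot\gamma(0)}>0,\qquad \ell(\bar x)=0,\qquad(\ell\circ\gamma)'(0)>0.
\]
Put $f=g+\min\{0,\ell^3w\}$. Then $\bar x$ is not lower-critical for $f$, and every projection curve of $f$ from $\bar x$ begins with an arc of $\gamma$. In its arclength parametrization, no nontrivial initial arc of such a curve is a steepest descent curve.
\end{lemma}

\begin{proof}
The last hypothesis gives $\nabla g(\bar x)\ne0$. The Lipschitz constant of $f-g$ on a ball about $\bar x$ tends to zero with the radius, so $\bar x$ is not lower-critical for $f$.

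We first run \eqref{eq:scheme} for $g$, and then show that $f$ has the same iterates. Put $\tau_i=ih$ and $\kappa=\|\nabla g(\bar x)\|^{-2}$. We consider only indices with $0<\tau_i\le\eta_0$, where $\eta_0$ is small. The positive constants $c,C$ and the constants in the $O$-terms do not depend on $h$ or $i$, and remain valid when $\eta_0$ is decreased.

Since $\nabla g(\bar x)\neq0$, each step has length $O(h)$, so $\|x_i-\bar x\|=O(\tau_i)$. The optimality condition for the projection reads
\[
x_i=x_{i-1}-s_i\nabla g(x_i),\qquad s_i>0.
\]
From $g(x_{i-1})-g(x_i)=h$ we obtain $s_i=\kappa h+O(h\tau_i)$. Set $\sigma_i=s_1+\dots+s_i$ and $e_i=x_i-\gamma(\sigma_i)$, with $e_0=0$. Taylor expansion of $\gamma$ at $\sigma_i$ gives
\[
\gamma(\sigma_i)=\gamma(\sigma_{i-1})-s_i\nabla g(\gamma(\sigma_i))-\tfrac12s_i^2\ddot\gamma(0)+O(h^2\tau_i).
\]
Hence
\[
e_i=e_{i-1}+\tfrac12\kappa^2h^2\ddot\gamma(0)+O(h\|e_i\|+h^2\tau_i).
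\]
The discrete Gronwall inequality yields $\|e_i\|=O(h\tau_i)$, and summation then yields
\[
e_i=\tfrac12\kappa^2h\tau_i\,\ddot\gamma(0)+O(h\tau_i^2).
\]
For small $\eta_0$, the hypotheses on $w$ and $\ell$ now imply
\begin{equation}\label{eq:drift}
ch\tau_i\le w(x_i)\le Ch\tau_i\qquad\text{and}\qquad \ell(x_i)\ge c\tau_i.
\end{equation}
In particular, $f(x_i)=g(x_i)=f(\bar x)-\tau_i$.

Consider a point $z\ne x_i$ with $\|z-x_{i-1}\|\le\|x_i-x_{i-1}\|$. Expanding this inequality gives $\|z-x_i\|^2\le2s_i\ip{\nabla g(x_i)}{z-x_i}$, and therefore
\begin{equation}\label{eq:growth}
g(z)-g(x_i)\ge \frac ch\|z-x_i\|^2.
\end{equation}
Suppose that $f(z)<g(z)$. Then $\ell(z)$ or $w(z)$ is negative, so \eqref{eq:drift} forces $h\tau_i=O(\|z-x_i\|)$. Consequently $w(z)=O(\|z-x_i\|)$. Since $\ell(z)=O(\tau_i)$, we obtain
\[
g(z)-f(z)=O(\tau_i^3\|z-x_i\|)=O\Big(\frac{\tau_i^2}{h}\|z-x_i\|^2\Big).
\]
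For small $\eta_0$ this is less than the right side of \eqref{eq:growth}. Thus $f(z)>f(x_i)$ in every case, and $x_i$ is the unique point of $[f\le f(\bar x)-\tau_i]$ nearest to $x_{i-1}$. As $e_i=O(h)$, every projection curve of $f$ begins with an arc of $\gamma$.

Along $\gamma$ we have $f=g$, so $f$ decreases at the rate $\|\nabla g\|$ per unit length. On the other hand, $f\le g+\ell^3w$ everywhere, with equality on $\gamma$, and $\nabla w$ is orthogonal to $\nabla g$ on $\gamma$. For small $t>0$, at the point $\gamma(t)$ we therefore have
\[
|\nabla f|\ge\|\nabla g+\ell^3\nabla w\|=\big(\|\nabla g\|^2+\ell^6\|\nabla w\|^2\big)^{1/2}>\|\nabla g\|.\qedhere
\]
\end{proof}

\begin{example}[The conjecture fails in the plane]\label{ex:plane}
Take $g=\frac12x^2+y^2$, $w=y-x^2$, $\ell=1-x$, and $\gamma(t)=(e^{-t},e^{-2t})$. Then $\ip{\nabla w(1,1)}{\ddot\gamma(0)}=2$ and $(\ell\circ\gamma)'(0)=1$. So Lemma~\ref{lem:miss} applies to the function \eqref{eq:plane}.
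\end{example}

In four dimensions, the failure can survive almost every linear perturbation.

\begin{theorem}[Failure after tilting]\label{thm:four}
For $n\ge4$, define a locally Lipschitz semi-algebraic function on $\R^2\times\R^2\times\R^{n-4}$ by
\[
f(x,y,z)=\tfrac12\big(\|y\|^2-\|x\|^2\big)+\min\big\{0,(x_1y_2)^3(x_1y_2-x_2y_1)\big\}.
\]
For a generic linear function $q$, there is a point, not lower-critical for $f+q$, from which no projection curve of $f+q$ is a steepest descent curve in its arclength parametrization.
\end{theorem}

\begin{proof}
Write $q=\ip ax-\ip by+\ip cz$ and $\Delta=a_2b_1-a_1b_2$, and assume $a_1b_1\Delta\ne0$. Put
\[
g=\tfrac12\big(\|y\|^2-\|x\|^2\big)+q,\qquad w=x_1y_2-x_2y_1,\qquad\ell=x_1y_2.
\]
For $s=s_0e^t$ with $s_0\neq0$, the curve $\gamma$ given by
\begin{equation}\label{eq:hyperbola}
x=a+sb,\qquad y=b+a/s,\qquad z=-tc
\end{equation}
solves $\dot\gamma=-\nabla g(\gamma)$. It satisfies $x=sy$, so $w\circ\gamma\equiv0$. Choose $s_0=-a_1/b_1$. Then $x_1(0)=0$, so $\ell(\gamma(0))=0$ and
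\[
(\ell\circ\gamma)'(0)=s_0b_1(b_2+a_2/s_0)=\Delta.
\]
Moreover,
\[
\ip{\nabla w(\gamma)}{\ddot\gamma}=\det(sb,\,b+a/s)+\det(a+sb,\,a/s)=2\Delta.
\]
If $\Delta>0$, apply Lemma~\ref{lem:miss}. If $\Delta<0$, apply it with $-\ell$ and $-w$, which leaves $\ell^3w$ unchanged.
\end{proof}

\section{Trajectories in small sets}\label{sec:sard}

Let $\Q$ be the space of quadratics
\[
q(x)=\tfrac12\ip{Ax}{x}+\ip vx,\qquad A=A^T,\quad v\in\R^n.
\]
A curve solves $\dot x\in-\partial(f+q)(x)$ when the pair $(x,-\dot x-\nabla q(x))$ lies in the graph of $\partial f$. This graph does not depend on $q$, and we want to keep the pair out of a small part of it.

\begin{definition}[Trajectories of a set]
A \emph{$q$-trajectory} of a set $B\subset\R^n\times\R^n$ is a smooth curve $x$, defined on a nonempty open interval and possibly constant, such that
\[
\big(x(t),-\dot x(t)-\nabla q(x(t))\big)\in B\qquad\text{for all }t.
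\]
\end{definition}

\begin{theorem}[Sard theorem for trajectories]\label{thm:quad}
Let $B\subset\R^n\times\R^n$ be definable, with $\dim B<n$. Then $B$ has no $q$-trajectory for generic $q\in\Q$. Moreover, the $q$ for which it has a nonconstant one lie in a definable set of codimension at least two.
\end{theorem}

\begin{proof}
A constant $q$-trajectory gives a point of the set
\[
\{(x,\xi,A,v):(x,\xi)\in B,\ \xi+Ax+v=0\},
\]
whose dimension is $\dim B+\dim\Q-n<\dim\Q$. So generically there is none.

Partition $B$ into smooth cells. Given a nonconstant $q$-trajectory, put $\xi=-\dot x-\nabla q(x)$ and restrict to an interval where $\dot x\ne0$. The preimages of the cells under $(x,\xi)$ are locally closed and cover this interval, so one of them contains a subinterval. We may therefore assume that $B$ is a single cell, of dimension $d\le n-1$, and that $\dot x$ never vanishes.

The projection $M$ of $B$ onto the first factor is a cell, say of dimension $m$. The cell $B$ has a definable smooth parametrization
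\[
(z,\zeta)\mapsto\big(X(z),\Xi(z,\zeta)\big),\qquad(z,\zeta)\in\Omega\subset\R^m\times\R^{d-m},
\]
where $\Omega$ is open and $X$ is a diffeomorphism onto $M$.

\emph{Step 1: the space of jets.} Let $z_k,\zeta_k$ be variables standing for the $k$th derivatives of a curve in $\Omega$. The chain rule expresses the derivatives $x_k,\xi_k$ of its image in terms of these variables. Here $\xi_k$ involves only variables of index at most $k$, and for $k\ge1$,
\begin{equation}\label{eq:jet}
x_k=DX(z_0)z_k+(\text{a function of }z_0,\dots,z_{k-1}).
\end{equation}
Let $\Pi$ be the orthogonal projection onto $T_M(x_0)$, which is the range of $DX(z_0)$.

For $1\le s\le m$, consider the tuples $(z_0,\dots,z_{s+1},\zeta_0,\dots,\zeta_s)$ with $(z_0,\zeta_0)\in\Omega$ for which
\begin{equation}\label{eq:dep}
\Pi x_1,\dots,\Pi x_s\text{ are linearly independent},\qquad \Pi x_{s+1}=\sum_{j=1}^sc_j\,\Pi x_j
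\end{equation}
for some $c\in\R^s$. By \eqref{eq:jet}, once the other variables are given, $c$ and $z_{s+1}$ determine each other. So these tuples are parametrized by an open definable set $J_s$ of points $(z_0,\dots,z_s,\zeta_0,\dots,\zeta_s,c)$. When it is nonempty,
\begin{equation}\label{eq:dimJ}
\dim J_s=(s+1)d+s\le(s+1)n-1.
\end{equation}
Define a definable ${\bf C}^1$ map $E=(E_0,\dots,E_s)\colon J_s\times\Q\to(\R^n)^{s+1}$ by
\[
E_0=x_1+\xi_0+Ax_0+v,\qquad E_k=x_{k+1}+\xi_k+Ax_k\quad(1\le k\le s).
\]

\emph{Step 2: $E$ is a submersion.} Suppose that a nonzero vector $(\lambda_0,\dots,\lambda_s)$ is orthogonal to the range of $DE$ at some point. Varying $v$ shows that $\lambda_0=0$. Let $r\ge1$ be the largest index with $\lambda_r\ne0$. Varying $A$ among symmetric matrices gives
\[
\sum_{k=1}^r\big(\lambda_kx_k^T+x_k\lambda_k^T\big)=0.
\]
The vectors $x_1,\dots,x_r$ are independent by \eqref{eq:dep}. Choose $a$ orthogonal to $x_1,\dots,x_{r-1}$ with $\ip a{x_r}=1$. Applying the last matrix to $a$, we find
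\begin{equation}\label{eq:span}
\lambda_r=-\sum_{k=1}^r\ip{\lambda_k}{a}\,x_k.
\end{equation}
Since $\Pi$ is injective on the span of $x_1,\dots,x_r$, it follows that $\Pi\lambda_r\neq0$.

There is a variation in $J_s$ that fixes $x_0,\dots,x_r$ and $\xi_0,\dots,\xi_r$, and moves $x_{r+1}$ with velocity $\Pi\lambda_r$. If $r<s$, vary $z_{r+1}$ and use \eqref{eq:jet}. If $r=s$, vary $c$; this works because \eqref{eq:span} places $\Pi\lambda_s$ in the span of $\Pi x_1,\dots,\Pi x_s$. The variation leaves $E_0,\dots,E_{r-1}$ fixed and moves $E_r$ with velocity $\Pi\lambda_r$. As $\lambda_k=0$ for $k>r$, orthogonality gives $\|\Pi\lambda_r\|^2=0$, a contradiction.

\emph{Step 3: the dimension count.} By Step 2 and \eqref{eq:dimJ}, the set $Z_s=E^{-1}(0)$ has dimension at most $\dim\Q-1$. Given a $q$-trajectory with $\dot x\neq0$, let $s$ be the largest integer such that $\Pi\dot x(t),\dots,\Pi x^{(s)}(t)$ are independent for some $t$. Then $1\le s\le m$, and \eqref{eq:dep} holds on an interval of times. Differentiating $\dot x+\xi+Ax+v=0$ shows that each of these times gives a point of $Z_s$ lying over $q$. The projection $Z_s\to\Q$ thus has an infinite fiber at $q$. By \eqref{eq:fiber}, such $q$ lie in a definable set of dimension at most $\dim\Q-2$. There are finitely many values of $s$, so the proof is complete.
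\end{proof}

Codimension two is optimal. For $n=2$ and $B=(\R\times\{0\})\times\{(0,0)\}$, a nonconstant $q$-trajectory exists whenever $A_{12}=v_2=0$ and $v_1\neq0$.

Linear perturbations can be relied on to avoid only sets of about half this dimension.

\begin{theorem}[Linear perturbations]\label{thm:lin}
Let $B\subset\R^n\times\R^n$ be definable, with $\dim B<n$ and $\dim B\le\lceil n/2\rceil$. Then $B$ has no $q$-trajectory for generic linear $q$.
\end{theorem}

\begin{proof}
Write $q=\ip v\cdot$. A constant trajectory puts $-v$ in the projection of $B$ onto the second factor, which has dimension less than $n$. For nonconstant trajectories we may again assume that $B$ is a cell of dimension $d$, lying over a cell $M$ of dimension $m$, and that $\dot x\neq0$. The set
\[
Z=\{(x,\xi,u):(x,\xi)\in B,\ u\in T_M(x)\}
\]
has dimension $d+m\le n+1$. A trajectory gives an infinite fiber over $v$ of the map $(x,\xi,u)\mapsto-\xi-u$ on $Z$. If $d+m\le n$, we conclude by \eqref{eq:fiber}.

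Otherwise $d=m=(n+1)/2$, and $B$ is the graph of a smooth map $\xi\colon M\to\R^n$. Let $\mathrm{II}$ be the second fundamental form of $M$, and let $\Pi^\perp$ be the normal projection. The normal part of the equation $\ddot x=-D\xi(x)\dot x$ says that $u=\dot x$ satisfies
\begin{equation}\label{eq:second}
\mathrm{II}_x(u,u)+\Pi^\perp D\xi(x)u=0.
\end{equation}
Let $M_0$ be the interior in $M$ of the set of $x$ at which \eqref{eq:second} holds for every $u\in T_M(x)$. The equation is polynomial in $u$, so its solutions over $M\setminus M_0$ form a set of dimension at most $2m-1=n$. Hence \eqref{eq:fiber} disposes of the trajectories that avoid $M_0$.

On $M_0$, the quadratic and linear terms of \eqref{eq:second} vanish separately. Thus on each of the finitely many components of $M_0$, both $\Pi^\perp$ and $\Pi^\perp\xi$ are constant. If a trajectory meets that component, then $\Pi^\perp v=-\Pi^\perp\xi$. Since $m<n$, this confines $v$ to a proper affine subspace.
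\end{proof}

\begin{remark}[The dimension threshold]
For $n\le3$, the second hypothesis of Theorem~\ref{thm:lin} follows from the first. For $n\ge4$ it cannot be relaxed. Indeed, if $n=2m$, then the set
\[
B=\big\{\big((sy,y),(-sy,y)\big):y\in\R^m,\ s\in\R\big\}
\]
has dimension $m+1$, and \eqref{eq:hyperbola} with $a,b\in\R^m$ gives a $q$-trajectory for every linear $q$. If $n=2m+1$, add a free coordinate whose dual coordinate is zero.
\end{remark}

\section{Descent curves of generic functions}\label{sec:generic}

We first describe a class of functions whose descent curves behave well, and then prove that this class is generic.

\subsection{Sliding and crossing}

\begin{definition}[Active manifolds]\label{def:active}
Let $f$ be smooth on a manifold $S\subset\dom f$. We call $S$ \emph{active} at $x\in S$ if there is a $\delta>0$ such that the equivalences
\[
\xi\in\partial f(y)\iff\xi\in\hat\partial f(y)\iff y\in S\ \text{ and }\ \xi\in\nabla_Sf(y)+N_S(y)
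\]
hold whenever $\|y-x\|$, $|f(y)-f(x)|$, and $\|\xi-\nabla_Sf(x)\|$ are all less than $\delta$.
\end{definition}

In this case $\nabla_Sf(x)$ is a Fr\'echet subgradient, and $S$ is identifiable for it in the sense of \cite{DLident}. The points at which $S$ is active form an open subset of $S$. The names in the next definition come from the theory of discontinuous differential equations \cite{Filippov}.

\begin{definition}[Nondegenerate functions]
A lsc definable function $f$ is \emph{nondegenerate} if it has a stratification in which every stratum $S$ is of one of three types.
\begin{description}
\item[Rest:] $S$ is a single point $x$, and $0\in\hat\partial f(x)$.
\item[Sliding:] For all $x\in S$, the manifold $S$ is active at $x$ and $\nabla_Sf(x)\ne0$.
\item[Crossing:] For all $x\in S$, we have $\nabla_Sf(x)\notin\partial f(x)$.
\end{description}
\end{definition}

By \eqref{eq:slope} and \eqref{eq:proj}, the lower-critical points of such a function are exactly its rest points. To follow a curve near a stratum, we compare $f$ with a smooth extension of its restriction to that stratum. Similar comparisons are used in the study of identifiability; see \cite{LT}.

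\begin{lemma}[Transverse decrease]\label{lem:trans}
Let $S$ be a stratum of a stratification of $f$, and let $\bar x\in S$ be a point that is not lower-critical. Put $\bar\xi=\nabla_Sf(\bar x)$, and define $g=f\circ P_S$ near $\bar x$. For each $\delta>0$ there is a $c>0$ with the following property. If $(y,f(y))$ is close enough to $(\bar x,f(\bar x))$, and $\xi\in\partial f(y)$ satisfies $\|\xi-\bar\xi\|\ge\delta$, then $\xi\ne0$ and
\[
\|\xi\|-\Big\langle\nabla g(y),\frac{\xi}{\|\xi\|}\Big\rangle\ge c.
\]
\end{lemma}

\begin{proof}
The function $g$ is ${\bf C}^1$ near $\bar x$, with $\nabla g(\bar x)=\bar\xi$. Closedness gives $\xi\ne0$. If the inequality fails for every $c$, there are $y_i\to_f\bar x$ and admissible vectors $\xi_i$ for which the left side has nonpositive upper limit. The $\xi_i$ must then be bounded, so a subsequence converges to some $\xi\in\partial f(\bar x)$. By \eqref{eq:proj} we have $\xi=\bar\xi+\nu$, with $\nu\perp\bar\xi$ and $\|\nu\|\ge\delta$. Along this subsequence the left side tends to $\|\nu\|^2/\|\xi\|>0$, a contradiction.
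\end{proof}

\begin{theorem}[Descent curves of nondegenerate functions]\label{thm:curves}
Let $f$ be nondegenerate, and let $\gamma\colon[a,b]\to\dom f$ be a near-steepest descent curve.
\begin{enumerate}
\item If $t_0<b$ and $\gamma(t_0)$ lies in a crossing stratum $S$, then $\gamma(t)\notin S$ for all $t>t_0$ close to $t_0$.
\item If $t_0<b$ and $\gamma(t_0)$ lies in a sliding stratum $S$, then for $t\ge t_0$ close to $t_0$, the curve $\gamma$ is the unique integral curve in $S$ of $-\nabla_Sf/\|\nabla_Sf\|$ through $\gamma(t_0)$.
\item Outside a closed countable set of times, $\gamma$ locally either stays at a rest point or is such an integral curve, and
\[
(f\circ\gamma)'(t)=-|\nabla f|(\gamma(t))=-\slof(\gamma(t)).
\]
In particular, $\gamma$ is a steepest descent curve.
\end{enumerate}
Furthermore, every absolutely continuous solution of $\dot x\in-\partial f(x)$ satisfies $\dot x\in-\hat\partial f(x)$ almost everywhere.
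\end{theorem}

\begin{proof}
For the first two claims, put $\bar x=\gamma(t_0)$ and use the notation of Lemmas~\ref{lem:velocity} and~\ref{lem:trans}. The function $f\circ\gamma$ is lsc and nonincreasing, hence right-continuous. So $\gamma(t)\to_f\bar x$ as $t\downarrow t_0$. Set $\omega=(f-g)\circ\gamma$, and note that $\omega(t)=0$ when $\gamma(t)\in S$.

Given $\delta>0$, the two lemmas provide $c,\epsilon>0$ such that
\begin{equation}\label{eq:omega}
\omega'(t)\le-c\quad\text{for almost every }t\in[t_0,t_0+\epsilon]\text{ with }\|\xi(t)-\bar\xi\|\ge\delta.
\end{equation}
Since $\omega$ is the sum of a nonincreasing function and a Lipschitz function, its increment over an interval is at most the integral of $\omega'$.

Suppose that $S$ is crossing. By closedness, we can choose $\delta$ and $\epsilon$ so that every vector in $\partial f(\gamma(t))$, for $t\in[t_0,t_0+\epsilon]$, is at distance at least $\delta$ from $\bar\xi$. Then \eqref{eq:omega} gives $\omega(t)\le-c(t-t_0)$, which proves the first claim.

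Suppose that $S$ is sliding, and take $\delta$ from Definition~\ref{def:active}. We may assume that, on $[t_0,t_0+\epsilon]$, the quantities $\gamma$, $f\circ\gamma$, and $\nabla g\circ\gamma$ differ from their initial values by less than $\delta$. As $S$ is locally closed, we may also assume that $\gamma^{-1}(S)\cap[t_0,t_0+\epsilon]$ is closed. If this set is not the whole interval, there are $t_1<t_2$ in the interval with $\gamma(t_1)\in S$ and $\gamma(t)\notin S$ for $t\in(t_1,t_2]$. Activity gives $\|\xi(t)-\bar\xi\|\ge\delta$ for almost all such $t$, so
\[
\omega(t)\le-c(t-t_1)\qquad\text{for }t\in(t_1,t_2].
\]
Activity also gives $\nabla g(\gamma(t_1))\in\hat\partial f(\gamma(t_1))$, and hence $\omega(t)\ge o(t-t_1)$. This is a contradiction. So $\gamma$ remains in $S$, and the second claim follows from Lemma~\ref{lem:velocity} and uniqueness for ${\bf C}^1$ vector fields.

We turn to the third claim. Between two visits to the same rest point, $f\circ\gamma$ is constant, so $\gamma(t)$ is lower-critical almost everywhere. There are finitely many rest points and $\gamma$ is continuous, so $\gamma$ is constant between the visits. The times spent at each rest point thus form an interval.

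Call $t\in(a,b)$ \emph{regular} if $\gamma$ maps a neighborhood of $t$ into a single rest or sliding stratum. The other times in $[a,b]$ form a closed set $T$. Only finitely many times in $T$ are spent at rest points. By the second claim, a time in $T$ spent in a sliding stratum is isolated from the right in $T$. By the first claim, each time spent in a crossing stratum $S$ is isolated from the right in $\gamma^{-1}(S)$. A set of reals has only countably many points isolated from the right, so $T$ is countable.

At a point $x$ of a rest or sliding stratum, we have $\nabla_Sf(x)\in\hat\partial f(x)$. By \eqref{eq:slope} and \eqref{eq:proj}, both slopes at $x$ equal $\|\nabla_Sf(x)\|$. This gives the stated equalities at every regular time.

Finally, let $x$ be an absolutely continuous solution of $\dot x\in-\partial f(x)$. Its velocity is almost everywhere tangent to the stratum $S$ containing $x(t)$, so \eqref{eq:proj} gives $-\dot x(t)=\nabla_Sf(x(t))\in\partial f(x(t))$. Hence $S$ is not crossing, and $-\dot x(t)\in\hat\partial f(x(t))$.
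\end{proof}

The same comparison shows that the projections \eqref{eq:scheme} land exactly on the sliding strata.

\begin{theorem}[Identification along the path]\label{thm:ident}
Let $f\colon\R^n\to\R$ be locally Lipschitz and nondegenerate. Let $u\colon[0,\eta]\to\R^n$ be a projection curve, obtained as the limit of a subsequence $(u_k)$. For every $\tau$ outside a closed countable subset of $[0,\eta]$, the point $u(\tau)$ lies in a sliding stratum $S$. Moreover, there is a $\beta>0$ such that, for all large $k$ in the subsequence, every vertex $x_i$ of $u_k$ with $|ih-\tau|\le\beta$ lies in $S$.
\end{theorem}

\begin{proof}
Continuity gives $f(x_i)=f(\bar x)-ih$, and so $f(u(\tau))=f(\bar x)-\tau$. Thus $u$ is constant on no interval, and arclength is a strictly increasing continuous function of $\tau$. By Theorems~\ref{thm:DIL} and~\ref{thm:curves}, every $\tau$ outside a closed countable set has a neighborhood that $u$ maps into one sliding stratum $S$. Fix such a $\tau\in(0,\eta)$, and put $z=u(\tau)$, $\bar\xi=\nabla_Sf(z)$, $g=f\circ P_S$, and $\omega=f-g$.

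At points near $z$ and outside $S$, subgradients are bounded and stay a fixed distance away from $\bar\xi$. As the points approach $z$, all cluster points of these subgradients lie in $\bar\xi+N_S(z)$. Hence there is a $c\in(0,\frac13)$ such that, sufficiently near $z$, the cosine of their angle with $\bar\xi$ is at most $1-3c$.

Fix a small $\epsilon>0$. Near $z$ we have $|\nabla f|\ge(1-\epsilon)\|\bar\xi\|$ and $\|\nabla g-\bar\xi\|\le\epsilon\|\bar\xi\|$. Consider two consecutive vertices in a small ball about $z$, with $h$ small. Let $\theta_i$ be the angle between $x_{i-1}-x_i$ and $\bar\xi$. Then
\[
\omega(x_i)-\omega(x_{i-1})\le-h+(\cos\theta_i+\epsilon)\,\|\bar\xi\|\,\|x_{i-1}-x_i\|.
\]
Lemma~\ref{lem:step} gives $\|\bar\xi\|\,\|x_{i-1}-x_i\|\le h/(1-\epsilon)$. It also gives $\cos\theta_i\le1-3c$ when $x_i\notin S$. For small $\epsilon$, we conclude that
\begin{equation}\label{eq:discrete}
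\omega(x_i)-\omega(x_{i-1})\le
\begin{cases}-2ch&\text{if }x_i\notin S,\\ ch&\text{if }x_i\in S.\end{cases}
\end{equation}
Since $\omega=0$ on $S$, the vertices cannot leave $S$ and return to it while they remain in the ball.

Choose $\beta$ so that $u$ maps $[\tau-2\beta,\tau+2\beta]$ into $S$ and into the interior of the ball. For $ih$ in this interval, $\omega(x_i)$ tends to zero uniformly as $k\to\infty$. By \eqref{eq:discrete}, any run of such vertices outside $S$ has $o(1/h)$ members. For large $k$ there is therefore a vertex in $S$ with $ih\in[\tau-2\beta,\tau-\beta]$, and another with $ih\in[\tau+\beta,\tau+2\beta]$. All the vertices between them lie in $S$.
\end{proof}

\subsection{Main results}

The degenerate part of a definable subdifferential graph is small. This observation underlies the generic theory of critical points \cite{DLsmall,DILgen}. We prove the version that we need.

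\begin{lemma}[The degenerate subgradients]\label{lem:thin}
Let $\mathcal M$ be a stratification of a lsc definable function $f$. There is a definable set $B\subset\R^n\times\R^n$, with $\dim B<n$, that has the following property. Let $q\in\Q$, $\varphi=f+q$, and $x\in M\in\mathcal M$. If $\nabla_M\varphi(x)\in\partial\varphi(x)$, then either $M$ is active for $\varphi$ at $x$, or
\[
\big(x,\nabla_M\varphi(x)-\nabla q(x)\big)\in B.
\]
\end{lemma}

\begin{proof}
Let $G$ be the set of triples $(x,f(x),\xi)$ with $\xi\in\partial f(x)$. Define $\hat G$ in the same way, using $\hat\partial f$. For $M\in\mathcal M$, put
\[
\Lambda_M=\{(x,f(x),\xi):x\in M,\ \xi\in\nabla_Mf(x)+N_M(x)\}.
\]
These are disjoint definable manifolds of dimension $n$, and they cover $G$. We also have $\hat G\subset G\subset\cl\hat G$. Let $\tilde B$ be the union, over all $M$, of $\cl\Lambda_M\setminus\Lambda_M$ and the boundary of $\hat G\cap\Lambda_M$ relative to $\Lambda_M$. Then $\dim\tilde B<n$. Let $B$ be its image under $(x,r,\xi)\mapsto(x,\xi)$.

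Consider a point of $(G\cap\Lambda_M)\setminus\tilde B$. It has a neighborhood that meets no other manifold $\Lambda_{M'}$. So it belongs to the closure of $\hat G\cap\Lambda_M$, and hence to the interior of that set relative to $\Lambda_M$. Near this point, the sets $G$, $\hat G$, and $\Lambda_M$ therefore coincide.

The homeomorphism $(x,r,\xi)\mapsto(x,r+q(x),\xi+\nabla q(x))$ carries these three sets to their analogues for $\varphi$. Their coincidence near $(x,\varphi(x),\nabla_M\varphi(x))$ is precisely the activity of $M$ at $x$.
\end{proof}

\begin{theorem}[Generic descent is steepest]\label{thm:main}
Let $f\colon\R^n\to\R\cup\{+\infty\}$ be lsc and definable. For generic $q\in\Q$, the function $f+q$ is nondegenerate. Consequently, every near-steepest descent curve of $f+q$ is a steepest descent curve, and all the conclusions of Theorem~\ref{thm:curves} hold. If $n\le3$, the same is true for generic linear $q$.
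\end{theorem}

\begin{proof}
Take a stratification $\mathcal M$ from Theorem~\ref{thm:strat} and a set $B$ from Lemma~\ref{lem:thin}. Write $\varphi=f+q$. For generic $q$ the following two statements hold.
\begin{enumerate}
\item[(a)] The set $B$ has no $q$-trajectory.
\item[(b)] The set $C$ of lower-critical points of $\varphi$ is finite.
\end{enumerate}
Statement (a) is Theorem~\ref{thm:quad} in the quadratic case and Theorem~\ref{thm:lin} in the linear case. For (b), note that the graph of $\partial f$ has dimension at most $n$, by \eqref{eq:proj}. The equation $\xi+Ax+v=0$ determines $v$. So the pairs $(x,q)$ with $-\nabla q(x)\in\partial f(x)$ form a set whose dimension is at most that of the space of perturbations. Now apply \eqref{eq:fiber}.

Fix $q$ satisfying (a) and (b). The partition $\mathcal M$ is a stratification of $\varphi$, and we refine each $M\in\mathcal M$ into strata of the three types.

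Let $x\in C\cap M$. Then $\nabla_M\varphi(x)=0\in\partial\varphi(x)$. The constant curve at $x$ is not a $q$-trajectory of $B$, so Lemma~\ref{lem:thin} shows that $M$ is active at $x$. Thus $0\in\hat\partial\varphi(x)$, and $\{x\}$ is a rest stratum.

Let $R$ be the set of points of $M\setminus C$ at which $M$ is active. It is definable and open in $M$. On $R$, the vector $\nabla_M\varphi$ is a subgradient, and so is nonzero. Hence $R$, if nonempty, is a sliding stratum.

It remains to partition $Y=M\setminus(C\cup R)$. We show, by induction on dimension, that every definable subset of $Y$ is a finite disjoint union of crossing strata. It suffices to treat a smooth cell $S\subset Y$. Put
\[
S'=\{x\in S:\nabla_S\varphi(x)\in\partial\varphi(x)\}.
\]
For $x\in S'$, the vector $\nabla_S\varphi(x)$ is a subgradient tangent to $M$, so it equals $\nabla_M\varphi(x)$ by \eqref{eq:proj}. Since $M$ is not active at $x$, Lemma~\ref{lem:thin} gives
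\[
\big(x,\nabla_S\varphi(x)-\nabla q(x)\big)\in B.
\]
If $S'$ had nonempty interior in $S$, an integral curve of $-\nabla_S\varphi$ in that interior would be a $q$-trajectory of $B$, contrary to (a). Thus $S\cap\cl S'$ has smaller dimension than $S$, and is empty if $S$ is a point. The inductive hypothesis applies to it. The remainder $S\setminus\cl S'$ is open in $S$ and is a crossing stratum.
\end{proof}

We can now say what becomes of the conjecture under perturbation.

\begin{corollary}[The conjecture for generic functions]\label{cor:conj}
Let $f\colon\R^n\to\R$ be locally Lipschitz and definable. For generic $q\in\Q$, every projection curve of $f+q$, from every starting point that is not lower-critical, is a steepest descent curve in its arclength parametrization. The projections identify its sliding strata in the sense of Theorem~\ref{thm:ident}. These assertions hold for every such $f$ and generic linear $q$ if and only if $n\le3$.
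\end{corollary}

\begin{proof}
The positive statements follow from Theorems~\ref{thm:DIL}, \ref{thm:ident}, and~\ref{thm:main}. The negative statement is Theorem~\ref{thm:four}.
\end{proof}

In some problems the data provide the perturbation. The regularizer below may be nonconvex and discontinuous. Examples include the number of nonzero entries, the rank of a matrix, and the indicator function of a closed semi-algebraic set.

\begin{corollary}[Regularized least squares]\label{cor:ls}
Let $f\colon\R^n\to\R\cup\{+\infty\}$ be lsc and definable, and let $m\ge n$. For generic $(H,b)\in\R^{m\times n}\times\R^m$, the function $x\mapsto\frac12\|Hx-b\|^2+f(x)$ is nondegenerate. All its near-steepest descent curves are therefore steepest descent curves.
\end{corollary}

\begin{proof}
The map $(H,b)\mapsto(A,v)=(H^TH,-H^Tb)$ into $\Q$ is a submersion wherever $H$ has rank $n$. The preimage of the exceptional set in Theorem~\ref{thm:main} thus has positive codimension.
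\end{proof}

Definability cannot be replaced by piecewise smoothness, even if far more perturbations are allowed.

\begin{example}[A persistent ridge]
Let $\psi\ge0$ be a ${\bf C}^\infty$ function on $\R$ whose zero set $K\subset[0,1]$ is nowhere dense and has positive measure. Define
\[
f(x,y)=-x+\min\{|y|,\psi(x)-|y|\},\qquad\gamma(t)=(t,0)\quad(0\le t\le1).
\]
Let $q$ be any ${\bf C}^1$ function with $\|\nabla q\|<1$ along $\gamma$. Then $f+q$ decreases along $\gamma$ at the rate $1-q_x$.

If $t\notin K$, then $f=-x+|y|$ near $\gamma(t)$, so the slope of $f+q$ at $\gamma(t)$ equals $1-q_x$. Such times are dense, and hence $\gamma$ is a near-steepest descent curve of $f+q$. If $t\in K$, then $\psi'(t)=0$, and both functions $-x+\psi(x)\pm y$ majorize $f$ with equality at $\gamma(t)$. The slope of $f+q$ there is at least $\sqrt{(1-q_x)^2+1}$. So $\gamma$ is not a steepest descent curve of $f+q$.
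\end{example}

\begin{remark}[Limitations and questions]
Theorem~\ref{thm:curves} asserts uniqueness only from points of sliding strata, and shows that the exceptional times are countable, not that they are finite. The starting point in Theorem~\ref{thm:four} depends on the tilt. For $n\geq4$ we have not decided whether the conjecture holds for almost every pair consisting of a tilt and a starting point. Nor have we decided whether the perturbations $\lambda\|x\|^2+\ip vx$, which have only $n+1$ parameters, suffice in Theorem~\ref{thm:main}.
\end{remark}

\end{document}
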